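\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Adj}{\mathbf A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\newpar}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Interlacing Unrestricted Electorates with Additional Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approval committee links two voters whenever they approve a common member. Bielous and Meir proposed to maximize the edge-expansion of this graph, and observed that on unrestricted profiles even a positive value is NP-hard to attain with $k$ seats. We study how many additional seats remove this obstacle.

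Consider any election with $n$ voters in which some $k$ candidates connect all voters. In polynomial time, a greedy rule selects $O(\eps^{-4}k^3\log n)$ candidates with a universal guarantee: for every cut of their graph, every size-$k$ committee has a nearby cut with at most $1+\eps$ times as many edges. Their edge-expansion is at least $1-\eps$ times the size-$k$ optimum. For the spectral gap, which governs the time to consensus, $O(\eps^{-2}k^2\log^2 n)$ seats give the same ratio. For $1\le\rho\le k$, a randomized rule with $O(\rho^{-1}k^2\log n)$ seats approximates the spectral gap within $O(\rho)$ and edge-expansion within $O(\rho\sqrt{\log n})$. Under a planted clique hypothesis, the exponents of $k$ are optimal for the universal guarantee, for the spectral gap, and along the whole trade-off.
\end{abstract}

\keywords{Computational Social Choice, Approval-Based Committee Voting, Edge Expansion, Resource Augmentation, Network Design}

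\maketitle

\section{Introduction}

An elected body can make a society look more divided than it is. Two groups of voters may share many views and still have no representative in common. The \emph{interlacing} model of Dong et al.~\cite{dong} describes this with a graph on the voters, in which two voters are adjacent if they approve a common committee member. Bielous and Meir~\cite{bm} argued that a committee should be judged by the worst bottleneck of this graph. Their objective, CHGR, is its edge-expansion, and they support it by showing that bottlenecks delay consensus under DeGroot averaging.

Little is known about finding such committees when preferences have no special structure. Deciding whether $k$ candidates can connect the voters is NP-complete~\cite{dong}, so CHGR has no finite approximation ratio with exactly $k$ seats unless $\mathrm P=\mathrm{NP}$. The exact algorithm of~\cite{bm} enumerates all committees and spends time doubly exponential in $k$ on each.

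The hardness of connecting the voters comes from set cover, and a logarithmic factor in the number of seats overcomes it. But connectivity says almost nothing about expansion: two connecting committees can have scores a factor $\Theta(n^2)$ apart~\cite{bm}. We therefore ask how large a committee an efficient rule needs in order to be as free of bottlenecks as the best committee of size $k$. It turns out that $\operatorname{poly}(k)\log n$ seats suffice for any fixed accuracy, regardless of the number of candidates and of the ballots.

\subsection{Related work}

\newpar{Interlacing.}
Dong et al.~\cite{dong} count adjacent pairs and connected pairs of voters, and optimize both counts on one-dimensional profiles. Neoh et al.~\cite{neoh} extend these objectives to participatory budgeting. For CHGR, Bielous and Meir~\cite{bm} prove NP-hardness on voter-interval profiles, and show that every connecting committee is an $n$-approximation on candidate-interval profiles. We know of no earlier guarantee on unrestricted profiles with $\operatorname{poly}(k,\log n)$ seats, other than the ratio $O(n^2)$ implied by connectivity.

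\newpar{Network design.}
Adding a few edges to raise the spectral gap is studied in~\cite{kolla,mps}. Spectral sparsification and rounding~\cite{ss,chs,lz} apply more broadly, but the number of objects they select grows linearly with the number of vertices. Here a candidate contributes a whole clique, an edge covered twice counts once, and the committee should be much smaller than the electorate.

\newpar{Techniques.}
The logarithm of the number of spanning trees is a known objective for greedy network design~\cite{khosoussi,li}. Alon~\cite{alon} and Kostochka~\cite{kostochka} compared this number with the product of the degrees. Bounding a greedy procedure by the growth of a determinant, so that its output dominates in all directions, is an idea used for spectral spanners by Indyk et al.~\cite{indyk}. We also use greedy submodular cover~\cite{wolsey}, the star--mesh transformation, and leverage-score sampling~\cite{ss}. Our lower bounds rest on the analysis of randomized graph products by Manurangsi, Rubinstein and Schramm~\cite{mrs}.

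\subsection{Our contribution}

Assume that some size-$k$ committee connects the voters; otherwise every size-$k$ committee has score zero. Let $h^*$ and $\lambda^*$ be the largest edge-expansion and the largest spectral gap of a size-$k$ committee. We give three polynomial-time rules.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
guarantee & seats & rule\\ \hline
$\eps$-universal, and $h\ge(1-\eps)h^*$ & $O(\eps^{-4}k^3\log n)$ & greedy, Thm.~\ref{thm:universal}\\
$\lambda\ge(1-\eps)\lambda^*$ & $O(\eps^{-2}k^2\log^2n)$ & greedy, Thm.~\ref{thm:consensus}\\
$h=\Omega\bigl(h^*/(\rho\sqrt{\log n})\bigr)$, $\lambda=\Omega(\lambda^*/\rho)$ & $O(\rho^{-1}k^2\log n)$ & randomized, Thm.~\ref{thm:tradeoff}
\end{tabular}
\end{center}

\noindent
Here $1\le\rho\le k$. Informally, a committee is \emph{universal} if each of its bottlenecks is also present, after moving a few voters, under every size-$k$ committee (Definition~\ref{def:universal}). The rule that achieves this never searches for a cut. It repeatedly adds a pair of candidates that improves a potential built from the number of spanning trees and the degrees. The main step is to show that when no pair improves this potential, no size-$k$ committee repairs any bottleneck.

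Theorem~\ref{thm:hard} gives matching lower bounds under a slightly superpolynomial planted clique hypothesis. For every $\gamma>0$, polynomial-time rules cannot achieve universality with $k^{3-\gamma}\operatorname{polylog}n$ seats. For either objective, they also cannot keep the product of the number of seats and the approximation ratio below $k^{2-\gamma}\operatorname{polylog}n$. One exponent remains undetermined: for a $(1-\eps)$-approximation of CHGR alone, it lies between $2$ and $3$.

\section{Preliminaries}

\subsection{Interlacing Committees}

An election has a set $N$ of $n\ge2$ voters, a set of $m$ candidates, and a target size $k\le m$. Candidate $c$ is approved by the voters in $V_c\subseteq N$. A \emph{committee} $W$ is a set of candidates of any size; the letter $C$ is reserved for committees of size $k$. The \emph{committee graph} $G_W$ is the simple graph on $N$ formed by the union of the cliques on $V_c$, $c\in W$. We call $W$ \emph{connecting} if $G_W$ is connected, and we call the election \emph{connectable} if it has a connecting committee of size $k$. A \emph{pair} is a set of one or two candidates, so $C$ contains at most $k^2$ pairs.

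Let $\partial_W(S)$ be the set of edges of $G_W$ with exactly one end in $S$. The CHGR score of $W$ is the edge-expansion
\[
h(G_W)=\min_{0<|S|\le n/2}\frac{|\partial_W(S)|}{|S|}.
\]
For a graph $G$, let $\delta(G)$ be its minimum degree and let $\lambda(G)$, the \emph{spectral gap}, be the second smallest eigenvalue of its Laplacian. These notions extend to weighted graphs, and it is standard~\cite{mohar} that
\begin{equation}\label{eq:basic}
\lambda(G)/2\le h(G)\le\delta(G).
\end{equation}
We put $h^*=\max_Ch(G_C)$ and $\lambda^*=\max_C\lambda(G_C)$.

\begin{definition}[Universal Committees]\label{def:universal}
A committee $W$ is \emph{$\eps$-universal} if for every size-$k$ committee $C$ and every $S\subseteq N$ there is $S'\subseteq N$ with
\[
|\partial_C(S')|\le(1+\eps)\,|\partial_W(S)|
\qquad\text{and}\qquad
|S\triangle S'|\le\eps\sqrt{|\partial_W(S)|}.
\]
\end{definition}

At most $\eps n/2$ voters change sides, and far fewer do when the cut is sparse.

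\begin{example}[Running example]\label{ex:link}
Given a graph $R$ and $s\ge1$, the \emph{link election} has $s$ copies of the following gadget. Copy $j$ has a \emph{link voter} $(j,x,y)$ for every ordered pair $(x,y)$ of equal or adjacent vertices of $R$. It also has two groups $A_j,B_j$ of $\mu=8n_0^2$ voters each, where $n_0$ is the number of link voters in all copies together. Candidate $a_{j,x}$ is approved by $A_j$ and the link voters $(j,x,\cdot)$. Candidate $b_{j,y}$ is approved by $B_j$ and the link voters $(j,\cdot,y)$. One further candidate $o$ is approved by all link voters. The election is connectable if $k\ge2s+1$.

Call $(j,x,y)$ \emph{active} under $W$ if $a_{j,x},b_{j,y}\in W$, and let $\alpha_j(W)$ count the active voters of copy $j$. The set $S_j=A_j\cup\{(j,x,y):a_{j,x}\in W\}$ satisfies
\begin{equation}\label{eq:link}
|\partial_W(S_j)|\le\mu\,\alpha_j(W)+n_0^2\le\mu\,(\alpha_j(W)+1).
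\end{equation}
Adding a candidate $a_{j,x}$ may greatly enlarge the boundary of $S_j$ without removing the bottleneck, because a few link voters can simply change sides. This is why Definition~\ref{def:universal} lets voters move, and why our rules add candidates in pairs.
\end{example}

\subsection{Energies and Spectra}

For a weighted graph or edge set $F$ on $N$, let $L_F$ be its Laplacian and let $Q_F(f)=f^\top L_Ff$. This is the weighted sum of $(f_u-f_v)^2$ over the edges $uv$, so $Q_{G_W}(\one_S)=|\partial_W(S)|$.

Let $G$ be a connected simple graph with degrees $d_v$, degree matrix $D$ and adjacency matrix $\Adj$. Write $\|f\|_D^2=\sum_vd_vf_v^2$, and let $\bar f=D^{-1}\Adj f$ be the average of $f$ over the neighbors of each voter. By convexity,
\begin{equation}\label{eq:energy}
Q_G(f)\le2\|f\|_D^2,\qquad\|f-\bar f\|_D^2\le2Q_G(f).
\end{equation}
Let $1=\theta_1>\theta_2\ge\dots\ge\theta_n\ge-1$ be the eigenvalues of $K=D^{-1/2}\Adj D^{-1/2}$. We have $\lambda(G)\ge1-\theta_2\ge n^{-3}$ by~\cite[Lemma~1.9]{chung}. Moreover,
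\begin{equation}\label{eq:trace}
\sum_i\theta_i^2=\sum_{uv\in G}\frac2{d_ud_v}\le\sum_v\frac1{d_v}=:\Phi(G).
\end{equation}

\section{Structural Properties}

\subsection{A base committee}

All three rules start from the following committee. Its properties persist when candidates are added.

\begin{lemma}\label{lem:base}
In a connectable election, one can compute in polynomial time a connecting committee $W_0$ of size $O(k\log n)$ such that $\Phi(G_{W_0})\le4k$ and $\delta(G_{W_0})\ge\delta(G_C)$ for every size-$k$ committee $C$.
\end{lemma}

\begin{proof}
Let $d_v(W)$ be the degree of $v$ in $G_W$, which is a coverage function of $W$. The following functions of $W$ are nonincreasing and supermodular, with values in $[0,n^2]$:
\[
\#\text{components of }G_W,\qquad\sum_v\frac1{1+d_v(W)},\qquad\sum_v\max\{t-d_v(W),0\}\quad(t=0,\dots,n-1).
\]
For each such function $\varphi$ and each $C$, we have $\varphi(W)-\varphi(C)\le\sum_{c\in C}\bigl(\varphi(W)-\varphi(W\cup\{c\})\bigr)$. A greedy step therefore closes at least a $1/k$ fraction of the gap, and $\lceil3k\ln n\rceil$ steps reach a value below $\min_C\varphi(C)+1$.

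For the first function this yields a connecting committee. If $C$ is connecting, each voter lies in some $V_c$ with $c\in C$, and then $1+d_v(C)\ge|V_c|$. Hence the second function is at most $k$ at $C$, and its greedy committee has value at most $k+1$. For the third function, take the largest $t$ for which the greedy committee has value zero; then $t\ge\delta(G_C)$ for all $C$. The union of the three committees has $\Phi\le2(k+1)\le4k$.
\end{proof}

\subsection{A spanning-tree potential}

For a connected graph $G$ with $\tau(G)$ spanning trees, define
\[
\Psi(G)=\ln\frac{\prod_vd_v}{\tau(G)}+4\Phi(G).
\]
For a set $F$ of non-edges of $G$ and $g\in\mathbb R^N$, define
\[
\Gamma_F(g)=\min_{z\in\mathbb R^N}\ \|z-g\|_D^2+Q_F(z).
\]
This is the energy that $F$ adds to $g$ when each voter may move at a price proportional to her degree. It is a positive semidefinite quadratic form, bounded by both $\|g\|_D^2$ and $Q_F(g)$.

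\begin{lemma}[Potential lemma]\label{lem:potential}
Let $G$ be connected, let $F$ be a set of non-edges, and put $\Delta\Psi=\Psi(G)-\Psi(G+F)$ and $\Delta\Phi=\Phi(G)-\Phi(G+F)$. Then:
\begin{enumerate}
\item[(a)] $0\le\Psi(G)\le O(\Phi(G)\log n)$;
\item[(b)] $\Delta\Psi\ge3\Delta\Phi\ge0$;
\item[(c)] if $\Delta\Psi\le3/4$, then $\Gamma_F(\bar f)\le30\,\Delta\Psi\cdot Q_G(f)$ for every $f\in\mathbb R^N$.
\end{enumerate}
\end{lemma}

\newpar{Proof idea.}
The quantity $\ln\tau$ can grow by order $n\log n$ as edges are added, but almost all of this growth is explained by the degrees. What remains is controlled by the eigenvalues of $K$, and by~\eqref{eq:trace} few of them are far from zero. Part~(c) says that new edges which add energy even after voters move also create more spanning trees than the degrees explain. The full proof is in Appendix~\ref{app:potential}.

\subsection{From committees to pairs}\label{subsec:pairs}

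Fix a connecting committee $W$ and put $G=G_W$. Fix also a size-$k$ committee $C$. Let $F$ be the set of edges of $G_C$ that are not in $G$. For a pair $p\subseteq C$, let $F_p\subseteq F$ be the set of edges of $G_p$ that are not in $G$, so that $G+F_p=G_{W\cup p}$. Let $d_v$ and $d'_v$ be the degrees in $G$ and in $G+F$.

\begin{lemma}[Orientation lemma]\label{lem:orient}
Suppose that $\Phi(G)-\Phi(G+F)\le\beta$; this holds if no single candidate lowers $\Phi$ by more than $\beta/k$. For $0<\eps\le1$, let $X=\{v:d'_v>(1+\eps)d_v\}$. Then $\sum_{v\in X}1/d_v\le2\beta/\eps$.

Direct each edge of $F$ toward an end outside $X$ if it has one, and otherwise toward an end of maximum degree in $G$. Then every voter $w$ has in-degree at most $\max\{\eps,2\beta/\eps\}\,d_w$.
\end{lemma}

\begin{proof}
The sufficient condition follows from the supermodularity of $\Phi$ on supersets of $W$. Each $v\in X$ has $1/d_v-1/d'_v\ge\eps/(2d_v)$, which gives the first bound. A voter $w\notin X$ meets at most $\eps d_w$ edges of $F$. An edge pointing to $w\in X$ comes from some $v\in X$ with $d_v\le d_w$, and there are at most $d_w\sum_{v\in X}1/d_v$ such voters.
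\end{proof}

An orientation with small in-degrees lets us optimize the position of each voter separately. Let $E$ be any oriented edge set, let $\operatorname{out}(v)$ be the set of out-neighbors of $v$, and let $a_v>0$ be given. The \emph{two-step graph} $Y(E,a)$ is the weighted multigraph that contains, for each $v$,
\begin{itemize}
\item an edge $vw$ of weight $a_v/(a_v+|\operatorname{out}(v)|)$ for each $w\in\operatorname{out}(v)$;
\item an edge $ww'$ of weight $1/(a_v+|\operatorname{out}(v)|)$ for each two-element set $\{w,w'\}\subseteq\operatorname{out}(v)$.
\end{itemize}
These edges stand for the paths $vw$ and $wvw'$ of $E$.

\begin{lemma}[Two-step lemma]\label{lem:twostep}
Suppose that every $w$ has in-degree at most $a_w$ in $E$. Let $Y=Y(E,a)$, let $g\in\mathbb R^N$, and put $J(z)=\sum_va_v(z_v-g_v)^2+Q_E(z)$. Then
\[
\tfrac13Q_Y(g)\le\min_zJ(z)\le3Q_Y(g).
\]
If $g\in\{0,1\}^N$, then $J(z)\le12Q_Y(g)$ for some $z\in\{0,1\}^N$.
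\end{lemma}

\begin{proof}
Let $J'(z)=\sum_v\bigl[a_v(z_v-g_v)^2+\sum_{w\in\operatorname{out}(v)}(z_v-g_w)^2\bigr]$. For an edge $v\to w$, each of $(z_v-z_w)^2$ and $(z_v-g_w)^2$ is at most twice the other plus $2(z_w-g_w)^2$. Summing over the edges and using the in-degree bound gives $J\le3J'$ and $J'\le3J$.

The function $J'$ separates over the voters. The identity
\[
\min_t\sum_ic_i(t-x_i)^2=\frac{\sum_{i<j}c_ic_j(x_i-x_j)^2}{\sum_ic_i}\qquad(c_i>0)
\]
shows that $\min J'=Q_Y(g)$. Finally, rounding $z_v$ to the nearer of $0$ and $1$ at most doubles its distance to each of them. For $g\in\{0,1\}^N$, this multiplies $J'$ by at most $4$.
\end{proof}

\begin{corollary}\label{cor:pairs}
If $F$ has an orientation in which every $w$ has in-degree at most $d_w$, then $\Gamma_F(g)\le9\sum_{p\subseteq C}\Gamma_{F_p}(g)$ for every $g$, where $p$ ranges over pairs.
\end{corollary}

\begin{proof}
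Give each $F_p$ the inherited orientation. An edge of $Y(F,d)$ stands for a path with at most two edges, and this path lies in some $F_p$. The same edge occurs in $Y(F_p,d)$ with at least the same weight. Hence $Q_{Y(F,d)}\le\sum_pQ_{Y(F_p,d)}$, and Lemma~\ref{lem:twostep} applies to both sides.
\end{proof}

\subsection{Universal committees}

\begin{theorem}\label{thm:universal}
There is a deterministic algorithm that, given a connectable election and $0<\eps\le1$, runs in time $\operatorname{poly}(n,m,1/\eps)$ and returns an $\eps$-universal committee $W$ with
\[
|W|=O(\eps^{-4}k^3\log n)\qquad\text{and}\qquad h(G_W)\ge(1-\eps)h^*.
\]
\end{theorem}

\begin{proof}
We assume $\eps\le1/20$ and prove the guarantees with $40\eps$ in place of $\eps$, which suffices after rescaling.

\newpar{The rule.}
Start from $W_0$. While some pair lowers $\Psi$ by at least $\eps^4/k^2$, add it. By Lemmas~\ref{lem:base} and~\ref{lem:potential}(a), there are $O(\eps^{-4}k^3\log n)$ steps. The number $\tau$ is a determinant, and logarithms need only be evaluated to within a constant fraction of the threshold. So the rule takes polynomial time.

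Let $W$ be its output. Fix $C$ and $S$, and use the notation of Section~\ref{subsec:pairs}. Put $f=\one_S$, $g=\bar f$ and $Q=Q_G(f)=|\partial_W(S)|$.

By Lemma~\ref{lem:potential}(b), we can apply Lemma~\ref{lem:orient} with $\beta=\eps^4/2$. Thus $\sum_{v\in X}1/d_v\le\eps^3$, and $F$ is oriented with in-degrees at most $\eps d_w$. Corollary~\ref{cor:pairs} and Lemma~\ref{lem:potential}(c) give $\Gamma_F(g)\le270\eps^4Q\le\eps^2Q$. Hence there is $z$ with
\begin{equation}\label{eq:z}
\|z-g\|_D^2+Q_F(z)\le\eps^2Q,\qquad\text{and, by~\eqref{eq:energy},}\qquad\|f-z\|_D^2\le3Q.
\end{equation}

\newpar{The new cut.}
For $v\in X$, let $f'_v$ be an element of $\{0,1\}$ nearest to $z_v$. For $v\notin X$, let $f'_v=f_v$. In both cases $|f'_v-z_v|\le|f_v-z_v|$. Define $S'$ by $f'=\one_{S'}$, and let $U=S\triangle S'\subseteq X$. On $U$ we have $|f_v-z_v|\ge1/2$, so $\sum_{v\in U}d_v\le12Q$. By Cauchy--Schwarz,
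\begin{equation}\label{eq:U}
|U|^2\le\Bigl(\sum_{v\in U}d_v\Bigr)\Bigl(\sum_{v\in U}\frac1{d_v}\Bigr)\le12\eps^3Q\le\eps^2Q.
\end{equation}

\newpar{Edges of $G$.}
Moving a single voter $v$ across the cut changes its size by $d_v(1-2|f_v-g_v|)$. For $v\in U$ this is at most $2d_v|z_v-g_v|$, because $1\le2|f_v-z_v|$. When all of $U$ moves, each edge inside $U$ requires a correction of at most $2$. Therefore
\[
Q_G(f')\le Q+2\sum_{v\in U}d_v|z_v-g_v|+|U|^2\le Q+2\sqrt{12Q\cdot\eps^2Q}+\eps^2Q\le(1+8\eps)Q.
\]

\newpar{Edges of $F$.}
Consider an edge $v\to w$. If $v\in X$, then $z_v$ is at least as close to $f'_v$ as to $f'_w$, so
\[
(f'_v-f'_w)^2\le4(z_v-f'_w)^2\le8(z_v-z_w)^2+8(z_w-f_w)^2.
\]
If $v\notin X$, then
\[
(f'_v-f'_w)^2\le3(f_v-z_v)^2+3(z_v-z_w)^2+3(z_w-f_w)^2.
\]
For each voter $u$, the term $(z_u-f_u)^2$ occurs in at most $\eps d_u$ of these bounds. Indeed, a voter outside $X$ meets at most $\eps d_u$ edges of $F$, and for a voter in $X$ the term occurs only on incoming edges. By~\eqref{eq:z},
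\[
Q_F(f')\le8Q_F(z)+8\eps\|f-z\|_D^2\le25\eps Q.
\]
Since $G_C\subseteq G+F$, we obtain $|\partial_C(S')|\le(1+33\eps)Q$. With~\eqref{eq:U}, this proves universality.

\newpar{Edge-expansion.}
Let $C$ attain $h^*$, and let $S$ with $|S|\le n/2$ attain $h(G)$. By Lemma~\ref{lem:base} and~\eqref{eq:basic}, $\delta:=\delta(G)\ge h^*$. If $|S|\le\eps\delta$, then $h(G)\ge\delta-|S|\ge(1-\eps)h^*$.

Otherwise $Q\le\delta|S|\le|S|^2/\eps$, and~\eqref{eq:U} gives $|U|^2\le12\eps^2|S|^2$. Both sides of the cut $S'$ then have at least $(1-4\eps)|S|$ voters. Hence
\[
(1-4\eps)|S|\,h^*\le|\partial_C(S')|\le(1+33\eps)\,h(G)\,|S|,
\]
and $h(G)\ge(1-37\eps)h^*$.
\end{proof}

If running time is ignored, one factor of $k$ can be saved.

\begin{corollary}\label{cor:exist}
For $0<\eps\le1$, every connectable election has an $\eps$-universal committee of size $O(\eps^{-4}k^2\log n)$.
\end{corollary}

\begin{proof}
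Rescale $\eps$ as above. Starting from $W_0$, add a whole size-$k$ committee as long as one lowers $\Psi$ by at least $\eps^4$. At the end, Lemma~\ref{lem:potential} directly gives the hypothesis of Lemma~\ref{lem:orient} with $\beta=\eps^4/2$, and the bound $\Gamma_F(g)\le30\eps^4Q$. The rest of the proof is unchanged.
\end{proof}

\section{Information Diffusion}

In the DeGroot process of~\cite{bm}, the vector of opinions is repeatedly multiplied by $I-L_{G_W}/(2(n-1))$. In the worst case, its Euclidean distance from consensus is multiplied by exactly $1-\lambda(G_W)/(2(n-1))$ per round. The relaxation time is thus $2(n-1)/\lambda(G_W)$. Bielous and Meir use CHGR as a proxy for the speed of this process. We optimize the speed directly, and this takes fewer seats.

\begin{theorem}\label{thm:consensus}
There is a deterministic algorithm that, given a connectable election and $0<\eps<1$, runs in time $\operatorname{poly}(n,m,1/\eps)$ and returns a committee $W$ with
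\[
|W|=O(\eps^{-2}k^2\log^2n)\qquad\text{and}\qquad\lambda(G_W)\ge(1-\eps)\lambda^*.
\]
\end{theorem}

\begin{proof}
Let $q=\lceil2\eps^{-1}\ln n\rceil\ge2$ and $\Theta(G)=\tr\,(L_G^+)^q$, where $+$ denotes the pseudoinverse. On connected graphs, $\Theta$ lies in $[n^{-q},n^{3q+1}]$ and does not increase when edges are added.

\newpar{The rule.}
Start from $W_0$. Add a pair whenever it lowers $\Psi$ by at least $1/(2k)$, or lowers $\Theta$ by at least a fraction $\eps/(5000k^2)$ of its value. There are $O(k^2\log n)$ steps of the first kind and $O(\eps^{-1}k^2q\log n)$ of the second.

Let $W$ be the output, let $C$ attain $\lambda^*$, and use the notation of Section~\ref{subsec:pairs}. Put $T=L_G^+$, $T_F=L_{G+F}^+$ and $T_p=L_{G+F_p}^+$.

\newpar{Pairs capture the gain of $C$.}
For $E\subseteq F$, define $\Lambda_E(f)=\min_z\bigl[Q_G(z-f)+Q_E(z)\bigr]$. For $b\perp\one$ and $f=Tb$,
\begin{equation}\label{eq:green}
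b^\top L_{G+E}^+b=\max_z\bigl[2b^\top z-Q_G(z)-Q_E(z)\bigr]=b^\top Tb-\Lambda_E(f).
\end{equation}
By~\eqref{eq:energy}, $\Lambda_F\le2\Gamma_F$. Lemma~\ref{lem:orient}, with its parameters set to $\beta=1/2$ and $\eps=1$, lets us apply Corollary~\ref{cor:pairs}. So $\Lambda_F\le18\sum_p\Gamma_{F_p}$.

Each pair lowers $\Psi$ by at most $1/2$. By Lemma~\ref{lem:potential}(c) and~\eqref{eq:energy}, every $u\in\mathbb R^N$ satisfies
\[
\Gamma_{F_p}(u)\le2\Gamma_{F_p}(\bar u)+2\|u-\bar u\|_D^2\le34\,Q_G(u).
\]
Hence $\Gamma_{F_p}(f)\le2\Gamma_{F_p}(z)+2\Gamma_{F_p}(f-z)\le2Q_{F_p}(z)+68Q_G(f-z)$ for every $z$, which gives $\Gamma_{F_p}\le68\Lambda_{F_p}$. Combining these bounds with~\eqref{eq:green}, we get
\begin{equation}\label{eq:subadd}
0\preceq T-T_F\preceq1224\sum_{p\subseteq C}(T-T_p).
\end{equation}

\newpar{A small gap leaves an improving pair.}
Suppose that $\lambda(G)<(1-\eps)\lambda^*$. Call a nonzero eigenvalue $\lambda_i$ of $L_G$ \emph{small} if $\lambda_i\le(1-\eps/2)\lambda^*$. Every other nonzero eigenvalue has $\lambda_i^{-q}\le(1-\eps/2)^q\lambda(G)^{-q}\le\lambda(G)^{-q}/n$. So the small eigenvalues account for at least half of $\Theta(G)$. Since $T_F\preceq I/\lambda^*$, evaluating the trace in an eigenbasis of $L_G$ gives
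\[
\tr\bigl(T^{q-1}(T-T_F)\bigr)\ge\sum_{\lambda_i\text{ small}}\lambda_i^{-q}\Bigl(1-\frac{\lambda_i}{\lambda^*}\Bigr)\ge\frac\eps4\,\Theta(G).
\]
By~\eqref{eq:subadd}, some pair $p$ has $\tr\bigl(T^{q-1}(T-T_p)\bigr)\ge\eps\,\Theta(G)/(4896k^2)$.

If $u$ is a unit eigenvector of $T_p$ with eigenvalue $t$, then Jensen's inequality and $T_p\preceq T$ give $u^\top T^{q-1}u\ge(u^\top Tu)^{q-1}\ge t^{q-1}$. Therefore
\[
\Theta(G+F_p)=\tr T_p^q\le\tr(T^{q-1}T_p)\le\Bigl(1-\frac\eps{4896k^2}\Bigr)\Theta(G),
\]
and the rule would not have stopped.
\end{proof}

\section{Complexity}

We first show that the powers of $k$ above are needed. We then give a rule that meets the lower bound for smaller committees as well.

\subsection{General Hardness}

A factor $\log n$ is needed for connectivity alone. As in~\cite{dong}, view the elements of a set cover instance as voters and its sets as candidates, and add one voter who approves everything. The connecting committees are then the covers. By~\cite{ds}, for fixed $\gamma>0$ it is NP-hard to find a connecting committee of size $(1-\gamma)k\ln n$ in a connectable election.

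For the dependence on $k$ we use the following assumption. It is implied by the Strongish Planted Clique Hypothesis of~\cite{mrs}, which excludes time $\nu^{o(\log\nu)}$. Below, $\log$ has base $2$.

\begin{hypothesis}\label{hyp:pc}
For some $\kappa\in(0,1/2)$, no randomized algorithm with running time $\nu^{O(\sqrt{\log\log\nu})}$ distinguishes the random graph $G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^\kappa\rceil$, with success probability at least $2/3$ in both cases.
\end{hypothesis}

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp:pc} and fix $\gamma,b>0$. None of the following can be guaranteed on all connectable elections, with probability $2/3$, by the output $W$ of a randomized polynomial-time algorithm:
\begin{enumerate}
\item[(a)] $|W|\cdot\max\{1,h^*/h(G_W)\}\le k^{2-\gamma}\log^bn$;
\item[(b)] $|W|\cdot\max\{1,\lambda^*/\lambda(G_W)\}\le k^{2-\gamma}\log^bn$;
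\item[(c)] $W$ is $1$-universal and $|W|\le k^{3-\gamma}\log^bn$.
\end{enumerate}
\end{theorem}

The next lemma is the construction of~\cite{mrs}, with parameters chosen so that $k$ can exceed any fixed power of $\log n$. We prove it in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
Fix $\kappa\in(0,1/2)$ and $a\ge1$, and let $q=\lceil\log^a\nu\rceil$ and $g=\lceil\log\nu\rceil$. A randomized reduction with running time $\nu^{O(\sqrt{\log\log\nu})}$ maps a $\nu$-vertex graph to a graph $R$ on at least $q$ vertices so that, with probability $1-o(1)$:
\begin{enumerate}
\item if the input has a clique of size $\lceil\nu^\kappa\rceil$, then $R$ has a clique of size $q$;
\item if the input is $G(\nu,1/2)$, then any $t\le q^3$ vertices of $R$ span at most $gt$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\gamma\le1$. Apply Lemma~\ref{lem:product} with $a=(2b+2)/\gamma$. Form the link election of $R$ with $k=2q+1$, using $s=1$ for (a) and (b), and $s=q$ for (c). It is connectable, and its size is polynomial in that of $R$. Thus $\log n=o(\log^2\nu)$ and
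\begin{equation}\label{eq:slack}
g\log^bn=o(q^\gamma).
\end{equation}
Run the assumed algorithm, and let $t_j$ be the number of candidates of copy $j$ in its output $W$. Report a planted clique if some copy has $t_j\le q^3$ and $\alpha_j(W)>3gt_j$.

In case (2) of the lemma this never happens, because $t_j\le q^3$ implies $\alpha_j(W)\le2gt_j+t_j$. We show that in case (1), for large $\nu$, it happens whenever $W$ meets its guarantee. A few repetitions then contradict Hypothesis~\ref{hyp:pc}. Let $C_j$ consist of $o$ and the candidates $a_{j,x},b_{j,x}$ for $x$ in the $q$-clique. It activates $q^2$ link voters of copy $j$.

\newpar{Parts (a) and (b).}
Under $C_1$, the $q^2$ active voters are adjacent to everyone. Hence $\lambda^*\ge q^2$, and $h^*\ge q^2/2$ by~\eqref{eq:basic}. Both sides of the cut in~\eqref{eq:link} have at least $\mu$ voters, so $\lambda(G_W)/2\le h(G_W)\le\alpha_1(W)+1$. Either guarantee now gives $1\le|W|\le q^3$ and
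\[
\alpha_1(W)+1\ge\frac{q^2\,|W|}{2k^{2-\gamma}\log^bn}\ge\frac{q^\gamma}{18\log^bn}\,|W|.
\]
By~\eqref{eq:slack}, $\alpha_1(W)>3gt_1$.

\newpar{Part (c).}
Some copy $j$ has $t_j\le|W|/q\le27q^{2-\gamma}\log^bn$. Apply universality to $C_j$ and $S_j$. By~\eqref{eq:link}, $|\partial_W(S_j)|\le\mu(n_0+1)\le\mu^2/4$, so $S'$ differs from $S_j$ in at most $\mu/2$ voters. Thus $S'$ contains at least half of $A_j$ and misses at least half of $B_j$. Each voter activated by $C_j$ has at least $\mu/2$ edges to $A_j\cup B_j$ that cross this cut. Hence
\[
q^2\mu/2\le|\partial_{C_j}(S')|\le2\mu\,(\alpha_j(W)+1).
\]
So $\alpha_j(W)\ge q^2/4-1$, which exceeds $3gt_j$ by~\eqref{eq:slack}.
\end{proof}

Comparing part (c) with Corollary~\ref{cor:exist} shows that, under Hypothesis~\ref{hyp:pc}, efficient computation costs essentially one factor of $k$ in the size of a universal committee.

A weaker bound follows from a worst-case assumption. \emph{Almost-ETH} states that for no $\gamma>0$ can 3SAT on $\nu$ variables be solved in time $O(2^{\nu^{1-\gamma}})$. Under it, Manurangsi~\cite[Theorem~1]{man} shows that no polynomial-time algorithm distinguishes $r$-vertex graphs with a $q$-clique from those whose $q$-vertex subgraphs all have at most $\zeta\binom q2$ edges. Here $q$ is part of the input and $\zeta=2^{-\sqrt{\log r}}$.

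\begin{proposition}
Assume Almost-ETH and fix $b>0$. No deterministic polynomial-time algorithm finds, in every connectable election, a committee $W$ with $|W|\le k\log^bn$ and $h(G_W)\ge h^*/\log^bn$. The same holds for $\lambda$.
\end{proposition}

\begin{proof}
If $2\le q\le\zeta^{-1/2}$, a no-instance has no edges and is easy to recognize. Otherwise, run the algorithm on the link election with $s=1$ and $k=2q+1$. In a yes-instance, $\alpha_1(W)+1\ge q^2/(2\log^bn)$ as above. In a no-instance, averaging over $q$-vertex subsets gives
\[
\alpha_1(W)\le\zeta\max\{|W|,q\}^2+|W|\le q^2\sqrt\zeta\cdot\operatorname{polylog}r.
\]
Since $n=\operatorname{poly}(r)$, these ranges are disjoint for large $r$.
\end{proof}

\subsection{Trading Expansion for Seats}

\begin{theorem}\label{thm:tradeoff}
There is a randomized polynomial-time algorithm that, given a connectable election and $1\le\rho\le k$, returns with probability at least $2/3$ a committee $W$ with
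\[
|W|=O\Bigl(\frac{k^2}\rho\log n\Bigr),\qquad
h(G_W)=\Omega\Bigl(\frac{h^*}{\rho\sqrt{\log n}}\Bigr),\qquad
\lambda(G_W)=\Omega\Bigl(\frac{\lambda^*}\rho\Bigr).
\]
\end{theorem}

In particular, $O(k\log n)$ seats give ratio $O(k\sqrt{\log n})$ for CHGR and ratio $O(k)$ for the spectral gap.

\begin{proof}
Extend $W_0$ as long as some candidate lowers $\Phi$ by more than $\rho/k$. This takes at most $4k^2/\rho$ steps. Call the result $W_1$, and let $G=G_{W_1}$ have degrees $d_v$.

\newpar{A relaxation.}
For each pair $p$ of candidates in the election, introduce a variable $x_p\ge0$. For each path $\omega$ of $G_p$ with one or two edges, introduce $y_{p,\omega}\ge0$. Let $Y_p$ be the multigraph that joins the ends of each such $\omega$ by an edge of weight $y_{p,\omega}$. For an edge $e$, let $\load_p(e)=\sum_{\omega\ni e}y_{p,\omega}$. For all $p$, $e$ and $w$ we require
\begin{equation}\label{eq:lp}
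\sum_px_p\le\frac{2k^2}\rho,\qquad\sum_p\load_p(e)\le1,\qquad\load_p(e)\le x_p,\qquad\deg_{Y_p}(w)\le x_pd_w.
\end{equation}
This is a polytope of polynomial size. Each of its points defines a weighted graph $H=G+\sum_pY_p$.

\newpar{Every size-$k$ committee gives a point.}
Fix $C$. Orient the edges of $G_C$ outside $G$ by Lemma~\ref{lem:orient} with $\beta=\rho$ and $\eps=1$, and orient its other edges arbitrarily. Every $w$ then has in-degree at most $a_w:=3\rho d_w$.

We claim that for each $c\in C$, at most $4d_w$ edges inside $V_c$ point to $w$. At most $d_w$ of them are in $G$, and if $w\notin X$, at most $d_w$ are not. If $w\in X$, those not in $G$ come from the $t$ voters of $V_c$ whose degree is at most $d_w$. When $t\ge2$, adding $c$ raises all their degrees to at least $t-1$, and so lowers $\Phi$ by at least $t/d_w-2$. This is at most $\rho/k\le1$, so $t\le3d_w$, and the claim follows.

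Let $Y=Y(G_C,a)$. Each edge of $Y$ stands for a path $\omega$ of $G_C$. Assign it to a pair $p\subseteq C$ with $\omega\subseteq G_p$, using a singleton if $\omega$ has one edge. Let $y_{p,\omega}$ be its weight divided by $8\rho$. Put $x_p=1$ for singletons in $C$ and $x_p=1/\rho$ for two-element subsets of $C$. All other variables are zero.

We check~\eqref{eq:lp}. First, $\sum_px_p\le k+k^2/(2\rho)\le2k^2/\rho$. Before scaling, the paths through an edge $v\to w$ have total weight at most $1$, which gives both load constraints. Each $w$ has $\deg_Y(w)\le2a_w=6\rho d_w$, which gives the degree constraint for singletons. A two-element pair $p$ receives only paths $wvw'$. Each edge of $G_p$ pointing to $w$ contributes at most $1$ to the unscaled degree of $w$, so the claim gives $\deg_{Y_p}(w)\le8d_w/(8\rho)=x_pd_w$.

At this point $H=G+Y/(8\rho)$. By Lemma~\ref{lem:base} and~\eqref{eq:basic}, each $a_v$ is at least $h(G_C)$ and at least $\lambda(G_C)$. For $|S|\le n/2$, Lemma~\ref{lem:twostep} provides a set $Z$ with
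\[
12Q_Y(\one_S)\ge h(G_C)\bigl(|S\triangle Z|+\min\{|Z|,n-|Z|\}\bigr)\ge h(G_C)\,|S|.
\]
For $f\perp\one$, it provides a vector $z$ with
\[
3Q_Y(f)\ge\lambda(G_C)\bigl(\|z-f\|^2+\min_t\|z-t\one\|^2\bigr)\ge\tfrac12\lambda(G_C)\|f\|^2.
\]
So the polytope has a point with $h(H)\ge h^*/(96\rho)$ and a point with $\lambda(H)\ge\lambda^*/(48\rho)$.

\newpar{Solving the relaxation.}
Maximizing $\lambda(H)$ is a semidefinite program whose value is at least $n^{-3}$, so it can be solved within a factor $2$ in polynomial time. For $h$, try the $O(\log n)$ relevant powers of two $\eta$. Run the ellipsoid method on~\eqref{eq:lp} together with the linear constraints $Q_H(\one_S)\ge\eta|S|$ for $|S|\le n/2$. To separate the latter, use the $O(\sqrt{\log n})$-approximation for edge-expansion of Arora, Rao and Vazirani~\cite{arv}. It either finds a violated constraint or shows that $h(H)=\Omega(\eta/\sqrt{\log n})$, in which case we stop. This yields a point with $h(H)=\Omega\bigl(h^*/(\rho\sqrt{\log n})\bigr)$.

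It remains to round any point, with probability at least $9/10$, to a committee $W$ of the stated size with $Q_H\le10\,Q_{G_W}$. The union of the committees for the two points then proves the theorem.

\newpar{Sampling weights.}
Let $s_p$ be the least number with $Q_{Y_p}\le s_pQ_H$. We claim that $\sum_ps_p=O(k^2/\rho)$. Work modulo constant vectors, where $Q_H$ is positive definite. Let $\mathcal U$ be spanned by the eigenvectors of $D^{-1}\Adj$ with eigenvalue at most $1/2$. By~\eqref{eq:trace}, its codimension is at most $4\Phi(G)\le16k$. For $u\in\mathcal U$, the degree constraint gives
\[
Q_{Y_p}(u)\le2x_p\|u\|_D^2\le4x_pQ_G(u)\le4x_pQ_H(u).
\]
Let $(\phi_i)$ be a $Q_H$-orthonormal basis of the $Q_H$-orthogonal complement of $\mathcal U$, and put $t_p=\sum_iQ_{Y_p}(\phi_i)$. Then $Q_{Y_p}\le t_pQ_H$ on this complement, and $\sum_pt_p\le16k$. Splitting a vector into its two components shows that $s_p\le8x_p+2t_p$, which proves the claim.

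\newpar{Rounding.}
Select each pair independently with probability $\pi_p=\min\{1,40(x_p+s_p)\ln n\}$; upper estimates of $s_p$ within a factor $2$ serve equally well. Let $W$ be $W_1$ together with the selected pairs. By Markov's inequality, $|W|=O(\rho^{-1}k^2\log n)$ with probability at least $99/100$. Put
\[
\widehat H=G+\sum_{p\text{ selected}}Y_p/\pi_p.
\]
We use the matrix Chernoff bound~\cite{tropp}: if independent positive semidefinite matrices of dimension at most $n$ have norm at most $r$, and their expectations sum to $I$, then their sum dominates $I/2$ except with probability $ne^{-1/(8r)}$. After normalizing by $L_H$, each random term of $\widehat H$ has norm at most $r=1/(40\ln n)$, and the deterministic terms can be split into such pieces. Hence $Q_H\le2Q_{\widehat H}$ except with probability $n^{-4}$.

In the same way, the load constraints and the scalar Chernoff bound give $\sum_{p\text{ selected}}\load_p(e)/\pi_p\le2$ for all $e$, except with probability $n^{-11}$. The paths of selected pairs lie in $G_W$ and have at most two edges. So $Q_{\widehat H}\le Q_G+4Q_{G_W}\le5Q_{G_W}$, as required.
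\end{proof}

\section{Discussion}

With exactly $k$ seats, hardness appears already at the level of connectivity, and hides the difficulty specific to bottlenecks. Additional seats expose that difficulty. A bridge between two groups may exist only because two candidates share supporters, and $k$ candidates can form order $k^2$ such bridges. Under Hypothesis~\ref{hyp:pc}, an efficient rule sometimes has to pay for these bridges almost one at a time. Corollary~\ref{cor:pairs} and inequality~\eqref{eq:subadd} show that interactions among three or more candidates create no further obstacle.

Our bounds are asymptotic. We have not optimized the constants or the powers of $1/\eps$, and the results are informative only when the pool of candidates is large compared with $k$. We leave open whether $k^2\operatorname{poly}(\log n,1/\eps)$ seats suffice for a polynomial-time $(1-\eps)$-approximation of CHGR. By Theorem~\ref{thm:hard}(c), under the same hypothesis such a rule could not be universal. It would have to decide which cuts matter, while the sparse-cut algorithm used in Theorem~\ref{thm:tradeoff} does this only within a factor $O(\sqrt{\log n})$.

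\appendix

\section{Proof of the Potential Lemma}\label{app:potential}

\newpar{Part (a).}
A rooted spanning tree is determined by the parent of each non-root vertex. So $\tau(G)\le\prod_vd_v$ and $\Psi\ge0$. The matrix-tree theorem, in normalized form, gives
\[
\ln\frac{\prod_vd_v}{\tau(G)}=\ln\sum_vd_v-\sum_{i\ge2}\ln(1-\theta_i).
\]
For $-1\le\theta\le1/2$ we have $-\ln(1-\theta)\le\theta+\theta^2$. For $1/2<\theta\le1-n^{-3}$ we have $-\ln(1-\theta)\le3\ln n\le12\theta^2\ln n$. In both cases $-\ln(1-\theta)\le\theta+12\theta^2\ln n$. Since $\sum_{i\ge2}\theta_i=-1$, inequality~\eqref{eq:trace} bounds the displayed quantity by $2\ln n+12\Phi(G)\ln n$. Finally, $\Phi(G)\ge1$.

\newpar{Part (b).}
It suffices to add a single non-edge $uv$. This multiplies $\tau$ by $1+r_{uv}$, where $r_{uv}$ is the effective resistance between $u$ and $v$ in $G$. Merging all other vertices into one can only lower the resistance, so $r_{uv}\ge1/d_u+1/d_v$. With $s=1/((d_u+1)(d_v+1))\le1/4$, we get
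\[
\Delta\Psi-4\Delta\Phi\ge\ln\frac{1+1/d_u+1/d_v}{(1+1/d_u)(1+1/d_v)}=\ln(1-s)\ge-2s.
\]
Moreover, $\Delta\Phi\ge(d_u+1)^{-2}+(d_v+1)^{-2}\ge2s$.

\newpar{Part (c).}
We may assume that $F\neq\emptyset$ and $Q:=Q_G(f)>0$. Let $B$ be the signed $n\times|F|$ incidence matrix of $F$, multiplied on the left by $D^{-1/2}$. Its columns are orthogonal to $D^{1/2}\one$, which spans the kernel of $I-K$. The matrix-tree theorem and the matrix determinant lemma give
\[
\frac{\tau(G+F)}{\tau(G)}=\det\bigl(I+B^\top(I-K)^+B\bigr).
\]

\newpar{Step 1: isolating the direction $f$.}
For $-1\le\theta<1$,
\[
\frac1{1-\theta}-e^\theta=\frac1{1-\theta}\int_0^\theta te^t\,dt\ge\frac{\theta^2}{2e(1-\theta)}.
\]
So every $\xi\perp D^{1/2}\one$ satisfies
\[
\xi^\top(I-K)^+\xi\ge\xi^\top e^K\xi+\frac{(K\xi)^\top(I-K)^+(K\xi)}{2e}\ge\xi^\top e^K\xi+\frac{(\xi^\top KD^{1/2}f)^2}{2eQ}.
\]
The second step is Cauchy--Schwarz, using $(D^{1/2}f)^\top(I-K)D^{1/2}f=Q$. Put
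\[
M(t)=I+B^\top e^{tK}B,\qquad y=B^\top KD^{1/2}f=B^\top D^{1/2}\bar f.
\]
Since $M(1)\preceq eM(0)$ and $2e^2<15$,
\begin{equation}\label{eq:step1}
\frac{\tau(G+F)}{\tau(G)}\ge\det\Bigl(M(1)+\frac{yy^\top}{2eQ}\Bigr)\ge\det M(1)\cdot\Bigl(1+\frac{y^\top M(0)^{-1}y}{15Q}\Bigr).
\end{equation}
The substitution $\xi=D^{1/2}(z-\bar f)$ shows that
\[
y^\top M(0)^{-1}y=\min_\xi\bigl[\|\xi\|^2+\|y+B^\top\xi\|^2\bigr]=\Gamma_F(\bar f).
\]

\newpar{Step 2: the factor $\det M(1)$ accounts for the degrees.}
By the Cauchy--Binet formula in an eigenbasis of $K$, the function $\det M(t)$ is a nonnegative combination of exponentials in $t$. Thus $\ln\det M(t)$ is convex and lies above its tangent at $0$:
\[
\ln\det M(1)\ge\ln\det M(0)+\tr\bigl(KBM(0)^{-1}B^\top\bigr).
\]
We have $BM(0)^{-1}B^\top=I-(I+BB^\top)^{-1}$ and $I+BB^\top=D^{-1/2}(D+L_F)D^{-1/2}$. Since $\tr K=0$, this becomes
\begin{equation}\label{eq:step2}
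\ln\det M(1)\ge\ln\frac{\det(D+L_F)}{\det D}-\tr\bigl(\Adj(D+L_F)^{-1}\bigr).
\end{equation}

Let $D'$ be the degree matrix of $G+F$, with entries $d'_v$, and let $\Adj_F$ be the adjacency matrix of $F$. Put $Z=D'^{-1/2}\Adj_FD'^{-1/2}$ and $K'=D'^{-1/2}\Adj D'^{-1/2}$. Then $D+L_F=D'^{1/2}(I-Z)D'^{1/2}$, so the right side of~\eqref{eq:step2} equals
\[
\sum_v\ln\frac{d'_v}{d_v}+\ln\det(I-Z)-\tr\bigl(K'(I-Z)^{-1}\bigr).
\]
By part (b) and the assumption $\Delta\Psi\le3/4$,
\[
\tr Z^2=\sum_{uv\in F}\frac2{d'_ud'_v}\le\sum_v\frac{d'_v-d_v}{(d'_v)^2}\le\Delta\Phi\le\frac14.
\]
Hence $\|Z\|\le1/2$. As $\tr Z=0$, we get $\ln\det(I-Z)\ge-\tr Z^2$.

Next, write $(I-Z)^{-1}=I+Z+Z^2(I-Z)^{-1}$. We have $\tr K'=0$, and $\tr(K'Z)=0$ because $F$ and $G$ share no edge. The matrix $Z^2(I-Z)^{-1}$ is positive semidefinite with trace at most $2\tr Z^2$, and $\|K'\|\le1$. So $\tr(K'(I-Z)^{-1})\le2\tr Z^2$. Altogether,
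\[
\ln\det M(1)\ge\sum_v\ln\frac{d'_v}{d_v}-3\Delta\Phi.
\]

\newpar{Step 3: conclusion.}
Inserting this into~\eqref{eq:step1} gives
\[
\Delta\Psi=\ln\frac{\tau(G+F)}{\tau(G)}-\sum_v\ln\frac{d'_v}{d_v}+4\Delta\Phi\ge\ln\Bigl(1+\frac{\Gamma_F(\bar f)}{15Q}\Bigr).
\]
Since $e^x-1\le2x$ on $[0,3/4]$, we conclude that $\Gamma_F(\bar f)\le30\,\Delta\Psi\cdot Q$. \qed

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

We follow~\cite[Section~2]{mrs}. The one change is that the union bound ranges over $g$ neighbors per vertex, and not over all graphs on a vertex set. This allows much shorter tuples. Throughout, $\nu$ is large.

\newpar{Construction.}
Let $\ell=\lceil10\sqrt{\log q}/\kappa\rceil=O(\sqrt{\log\log\nu})$ and $r=\lceil2q\nu^{(1-\kappa)\ell}\rceil\le\nu^\ell$. The vertices of $R$ are $r$ independent uniformly random $\ell$-tuples of input vertices. Two of them are adjacent if their entries together form a clique of the input.

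\newpar{Completeness.}
The number of tuples inside a given clique of size $\lceil\nu^\kappa\rceil$ is binomial with mean at least $2q$. It is at least $q$ with probability $1-o(1)$, and these tuples form a clique of $R$.

\newpar{Soundness.}
We first show that, with probability $1-o(1)$, any $t\le q^3$ tuples have at least $\kappa\ell t/2$ distinct entries. If some $t$ tuples have fewer, then at least $(1-\kappa/2)\ell t$ of their entries repeat an earlier one. The probability that this happens for some $t$ tuples is at most
\[
r^t\,2^{\ell t}\,(\ell q^3/\nu)^{(1-\kappa/2)\ell t}\le\nu^{-(\kappa/2-o(1))\ell t},
\]
and these bounds sum to $o(1)$. Fix tuples with this property, and draw the input from $G(\nu,1/2)$.

Suppose that some set of at most $q^3$ vertices of $R$ spans more than $g$ edges per vertex. Repeatedly deleting vertices of degree at most $g$ leaves a nonempty subgraph of minimum degree above $g$. So $R$ contains a \emph{witness}: a set of $t$ vertices, $g<t\le q^3$, together with $g$ neighbors inside the set for each of them. The number of possible witnesses of size $t$ is at most $r^tt^{gt}\le2^{gt(\ell+3\log q)}$.

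The tuples of a witness have at least $\kappa\ell t/2$ distinct entries. Each entry must be adjacent in the input to all other entries of $g$ specified tuples, hence to at least $\kappa\ell g/2-1\ge\kappa\ell g/4$ specified vertices. A witness therefore requires at least $\kappa^2\ell^2gt/16$ specified edges of the input. By the choice of $\ell$, we have $\kappa^2\ell^2/16\ge\ell+3\log q+1$. The probability that $R$ contains a witness is thus at most $\sum_{t\ge1}2^{-gt}=o(1)$. \qed

\end{document}
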